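\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsmath,amsthm,amssymb,dsfont}

\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Xf}{\mathfrak{X}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\1}{\mathds{1}}
\DeclareMathOperator*{\essup}{ess\,sup}
\DeclareMathOperator*{\esinf}{ess\,inf}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Critical Dimensions for the Subdifferential Chain Rule\\ for Risk Functionals on the Space of Bounded Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $F$ be a continuous convex operator from a Banach space $\Xf\ne\{0\}$ to $\Lc_p$, and let $\varrho$ be a finite, convex, nondecreasing functional on $\Lc_p$. For $p<\infty$, every subgradient of $\varrho\circ F$ is the composition of a subgradient of $\varrho$ with a subgradient of $F$. We study how much of this rule survives for $p=\infty$ on a nonatomic probability space. It holds for all $F$ exactly when $\varrho$ has the Lebesgue property. Without that property, its approximate version holds for all $F$ exactly when $\varrho$ has the Fatou property and $\Xf$ is reflexive. We then restrict attention to operators whose directional derivatives exist in norm. For them, the rule holds up to norm closure on every separable $\Xf$, but its exactness depends on the dimension. For each $d\ge1$, we construct a coherent risk measure with the Fatou property for which it is exact if and only if $\dim\Xf\le d$. For law-invariant convex risk measures, the only finite thresholds are $1$ and $2$, and we characterize both. On separable spaces of dimension at least three, the essential supremum is, up to an additive constant, the only such measure that obeys the exact rule without having the Lebesgue property.
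\end{abstract}

\section*{Introduction}

Optimality conditions in risk-averse optimization rest on a chain rule. Consider the problem
\begin{equation}\label{problem}
\min_{x\in\Xf}\ \varphi(x)=\varrho\big(F(x)\big),
\end{equation}
in which $\Xf$ is a Banach space, the cost $F:\Xf\to\Lc_p(\Omega,\Fc,P)$ is continuous and convex in the almost sure order, and $\varrho:\Lc_p(\Omega,\Fc,P)\to\Rb$ is a \emph{risk functional}, that is, a convex nondecreasing function. Dentcheva and Ruszczy\'nski \cite[Thm.~1.2]{DR} build their analysis on the following identity, valid for $1\le p<\infty$:
\begin{equation}\label{rule}
\partial\varphi(x)=\Dc(x),\quad\text{where}\quad
\Dc(x)=\big\{S^*\mu:\ S\in\partial F(x),\ \mu\in\partial\varrho(F(x))\big\}.
\end{equation}
Their description of $\partial F(x)$ admits $p=\infty$, but their chain rule does not. Yet $\Lc_\infty$ is the standard domain of risk measures, and it is needed for any model with a worst-case term. We ask how far \eqref{rule} extends to it.

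One obstacle is apparent: difference quotients of $F$ need not converge in $\Lc_\infty$. There is a second one. Take $\Omega=(0,1)$ with the Lebesgue measure, and
\[
[F(x)](\omega)=(x_2-\omega x_1)_+,\qquad \varrho(Z)=\tfrac12\Eb[Z]+\tfrac12\essup Z .
\]
The difference quotients at $0$ are constant, and $(0,\frac12)\in\partial\varphi(0)$. The elements of $\Dc(0)$ have the form $(-\mu(\omega\theta),\mu(\theta))$ with $0\le\theta\le1$ and $\mu\ge P/2$. If the first coordinate vanishes, then $\theta=0$. Thus $(0,\frac12)\notin\Dc(0)$, although finitely additive $\mu$ are allowed. This second obstacle turns out to depend on the number of decision variables.

Our results are the following.
\begin{itemize}
\item For general $F$, we find all pairs $(\varrho,\Xf)$ for which the rule holds exactly, and all pairs for which it holds approximately at a nearby point (Theorem~\ref{t:general}).
\item For $F$ with directional derivatives in norm, $\Dc(x)$ is norm dense in $\partial\varphi(x)$ when $\Xf$ is separable. Separability cannot be omitted (Theorem~\ref{t:dense}).
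\item For the same operators, every integer $d\ge1$ is the largest dimension in which \eqref{rule} holds, for some coherent risk measure with the Fatou property (Theorem~\ref{t:hierarchy}).
\item For the same operators and separable $\Xf$, we decide the validity of \eqref{rule} for every law-invariant convex risk measure (Theorem~\ref{t:law}). The answer is determined by the response of $\varrho$ to a large loss of vanishing probability.
\end{itemize}

Exact rules of the type \eqref{rule} go back to Strassen \cite{Str}, Valadier \cite{Val72}, and Levin \cite{Lev}. Their extensions assume weak compactness of order intervals \cite{Zowe,Bor} or order continuity of the outer mapping \cite{KK}; see \cite{KK25} for recent operator versions of Strassen's theorem, and \cite{Nem} for the role of the order in the existence of subgradients. These results cover the functionals with the Lebesgue property, and we claim no novelty for that case. Formulas with nearby points originate in \cite{Val69} and were developed for compositions in \cite{Thi}. The sufficiency argument in Theorem~\ref{t:general}(b) is standard and close to Attouch's theorem \cite{Att}; a related necessity of reflexivity appears in \cite{BB}. It is also known that finitely additive measures may lack exact densities and closed ranges \cite{BR}. To our knowledge, the necessity in Theorem~\ref{t:general}(b) and the dimension thresholds of Theorems~\ref{t:hierarchy} and~\ref{t:law} are new.

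Throughout, $(\Omega,\Fc,P)$ is nonatomic, $\Xf\neq\{0\}$ is a real Banach space, and relations between random variables hold almost surely.

\section{Convex Operators with Bounded Values}

From now on, $\varrho$ is a risk functional on $\Lc_\infty=\Lc_\infty(\Omega,\Fc,P)$, and $F:\Xf\to\Lc_\infty$ is convex and continuous. By monotonicity, $\varrho$ is bounded, and hence Lipschitz, on bounded sets. Its conjugate $\varrho^*$ is finite only at nonnegative elements of $\Lc_\infty^*$. We regard these as finitely additive measures, and identify $\zeta\in\Lc_1$ with the functional $Z\mapsto\Eb[\zeta Z]$. We call $\varrho$ a \emph{convex risk measure} if $\varrho(Z+a)=\varrho(Z)+a$ for $a\in\Rb$, and \emph{coherent} if it is also positively homogeneous.

\begin{definition}
The functional $\varrho$ has the \emph{Fatou property} if $\varrho(Z)\le\liminf\varrho(Z_n)$ for every bounded sequence $Z_n$ converging to $Z$ almost surely. It has the \emph{Lebesgue property} if $\varrho(Z_n)\to\varrho(Z)$ for all such sequences.
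\end{definition}

The directional derivative $F'(x;h)$ is the almost sure monotone limit of $[F(x+th)-F(x)]/t$ as $t\downarrow0$. It is sublinear in $h$ and lies between $F(x)-F(x-h)$ and $F(x+h)-F(x)$. Consequently, $|F'(x;h)|\le L\|h\|$ for some constant $L$. The subdifferential $\partial F(x)$ consists of the linear operators $S:\Xf\to\Lc_\infty$ with $Sh\le F'(x;h)$ for all $h$. They have norm at most $L$, and they can be pasted along countable partitions of $\Omega$.

The inclusion $\Dc(x)\subseteq\partial\varphi(x)$ always holds. We shall use the scalarization formula \cite[Thm.~2.8.10]{Zal}
\begin{equation}\label{scalar}
\partial\varphi(x)=\bigcup_{\mu\in\partial\varrho(F(x))}\partial(\mu\circ F)(x).
\end{equation}
We also use the Br{\o}ndsted--Rockafellar theorem \cite{BrR}: if $\mu$ belongs to the $\varepsilon$-subdifferential $\partial_\varepsilon\varrho(Z)$ and $\lambda>0$, there are $Z'$ and $\mu'\in\partial\varrho(Z')$ with $\|Z'-Z\|\le\lambda$ and $\|\mu'-\mu\|\le\varepsilon/\lambda$. The next lemma is classical \cite{Val72,Lev}.

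\begin{lemma}\label{l:classical}
For each $h$, some $S\in\partial F(x)$ satisfies $Sh=F'(x;h)$. For each nonnegative $\zeta\in\Lc_1$, we have $\partial(\zeta\circ F)(x)=\{S^*\zeta:S\in\partial F(x)\}$.
\end{lemma}
\begin{proof}
Viewing $F$ as an operator into $\Lc_1$ does not change its subgradients, so the first claim is Valadier's theorem, as stated in \cite[Thm.~1.1]{DR}. The set $\partial F(x)$ is convex and compact for pointwise weak$^*$ convergence. Its image under $S\mapsto S^*\zeta$ is therefore convex and weak$^*$ compact. The support function of this image is $\Eb[\zeta F'(x;\cdot)]$, which equals $(\zeta\circ F)'(x;\cdot)$ by dominated convergence.
\end{proof}

For a random variable $N$ with values in $\{1,2,\dots\}$ and for $\mu\ge0$, we put
\[
\sigma_N(\mu)=\lim_{k\to\infty}\mu(N\ge k).
\]
This quantity is $1$-Lipschitz in $\mu$ and vanishes on $\Lc_1$.

\begin{lemma}\label{l:singular}
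\textup{(a)} If $\varrho$ lacks the Fatou property, there are $Z$, $N$, and $c>0$ such that $\sigma_N(\mu)\ge c$ for all $\mu\in\partial_c\varrho(Z)$.

\textup{(b)} If $\varrho$ lacks the Lebesgue property, there are $Z$, $N$, and $\mu_0\in\partial\varrho(Z)$ with $\sigma_N(\mu_0)>0$.
\end{lemma}
\begin{proof}
Let $Z_n\to Z$ almost surely, with $|Z_n-Z|\le M$. Egorov's theorem provides $N$ such that the convergence is uniform on each event $\{N<k\}$. Hence, for $\mu\ge0$,
\begin{equation}\label{egorov}
\mu(|Z_n-Z|)\le M\mu(N\ge k)+\delta_{n,k}\|\mu\|,\qquad\lim_{n\to\infty}\delta_{n,k}=0 .
\end{equation}

In (a), we may assume that $\varrho(Z_n)\le\varrho(Z)-2\eta$ with $\eta>0$. Each $\mu\in\partial_\eta\varrho(Z)$ satisfies $\mu(Z-Z_n)\ge\eta$, so $\sigma_N(\mu)\ge\eta/M$. Take $c=\min(\eta,\eta/M)$.

In (b), by part (a), we may assume that $\varrho(Z_n)\ge\varrho(Z)+\eta$. Choose $\mu_n\in\partial\varrho(Z_n)$. Then $\mu_n(Z_n-Z)\ge\eta$, and the sequences $\|\mu_n\|$ and $\varrho^*(\mu_n)$ are bounded. A weak$^*$ cluster point $\mu$ satisfies $\varrho^*(\mu)<\infty$ and, by \eqref{egorov}, $\sigma_N(\mu)\ge\eta/M$. The Br{\o}ndsted--Rockafellar theorem with a large $\lambda$ gives a subgradient $\mu_0$ with $\|\mu_0-\mu\|<\eta/M$.
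\end{proof}

Two observations will be used in the examples. First, if $R:\Xf\to\Rb^n$ is a continuous linear surjection, every subgradient of $F\circ R$ vanishes on $\ker R$ and thus factors through $R$. A counterexample to \eqref{rule} on $\Rb^n$ therefore gives one on every $\Xf$ with $\dim\Xf\ge n$.

Second, on $\Rb^n$ it suffices to test the subgradient inequality on rational vectors, so subgradients can be computed scenario by scenario. In particular, the subgradients at the origin of $(a,b)\mapsto(b-a/N)_+$ are the operators $(a,b)\mapsto\theta\,(b-a/N)$, where $\theta$ is a random variable with $0\le\theta\le1$. Restricting to $\{N\ge k\}$ and letting $k\to\infty$, we also obtain
\begin{equation}\label{hinge}
\mu\big((b-a/N)_+\big)\ge\sigma_N(\mu)\,b_+\qquad\text{for all }\mu\ge0.
\end{equation}

\section{The Exact and the Approximate Chain Rule}

If \eqref{rule} fails, one may try to move the decision slightly and to relax the condition on $\mu$. Define
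\[
\Dc_\varepsilon(x)=\big\{S^*\mu:\ \|y-x\|\le\varepsilon,\ S\in\partial F(y),\ \mu\in\partial_\varepsilon\varrho(F(x))\big\}.
\]
The \emph{approximate rule} states that $\partial\varphi(x)\subseteq\cl\Dc_\varepsilon(x)$ for every $\varepsilon>0$, where $\cl$ denotes the norm closure.

\begin{theorem}\label{t:general}
Fix a risk functional $\varrho$ and a Banach space $\Xf$.

\textup{(a)} Formula \eqref{rule} holds for all $F$ and $x$ if and only if $\varrho$ has the Lebesgue property.

\textup{(b)} The approximate rule holds for all $F$ and $x$ if and only if either $\varrho$ has the Lebesgue property, or $\varrho$ has the Fatou property and $\Xf$ is reflexive.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} Under the Lebesgue property, each $\mu\in\partial\varrho(Z)$ is countably additive, because $0\le\mu(A)\le\varrho(Z+\1_A)-\varrho(Z)$. Then \eqref{scalar} and Lemma~\ref{l:classical} give \eqref{rule}.

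Suppose that $\varrho$ has the Fatou property and $\Xf$ is reflexive. Let $g\in\partial\varphi(x)$ and $0<\varepsilon<1$. For $\zeta\in\Lc_1$ with $\varrho^*(\zeta)<\infty$, set
\[
\Lambda(y,\zeta)=\Eb[\zeta F(y)]-\varrho^*(\zeta)-\langle g,y-x\rangle .
\]
A convex functional with the Fatou property is weak$^*$ lower semicontinuous \cite{Del,FS}. Thus $\sup_\zeta\Lambda(y,\zeta)=\varphi(y)-\langle g,y-x\rangle\ge\varphi(x)$. The closed unit ball $B$ centered at $x$ is weakly compact, so the minimax theorem \cite{Fan} yields $\zeta$ with $\Lambda(\cdot,\zeta)\ge\varphi(x)-\varepsilon^2$ on $B$. At $x$, this means that $\zeta\in\partial_{\varepsilon^2}\varrho(F(x))$.

Let $y$ minimize $\Lambda(\cdot,\zeta)+\varepsilon\|\cdot-x\|$ over $B$. Since $\Lambda(x,\zeta)\le\varphi(x)$, we have $\|y-x\|\le\varepsilon<1$. The optimality condition at $y$ and Lemma~\ref{l:classical} give $S\in\partial F(y)$ with $\|S^*\zeta-g\|\le\varepsilon$.

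\emph{Necessity.} Choose $e\in\Xf$ and $\ell\in\Xf^*$ with $\ell(e)=1$. With $Z$ and $N$ from Lemma~\ref{l:singular}, let
\[
F_0(x)=Z+\big(\ell(x)-1/N\big)_+ .
\]
Every $S\in\partial F_0(y)$ has the form $Sh=\theta\,\ell(h)$ with $0\le\theta\le1$. If $\ell(y)\le0$, then $\theta=0$. Otherwise $\theta=1$ on $\{N\ge k\}$ for some $k$. Therefore, at every point $y$,
\begin{equation}\label{gap}
\mu(\theta)\in\{0\}\cup[\sigma_N(\mu),\infty)\qquad\text{for all }\mu\ge0 .
\end{equation}
On the other hand, \eqref{hinge} shows that $a\ell\in\partial(\varrho\circ F_0)(0)$ whenever $0\le a\le\sigma_N(\mu_0)$ for some $\mu_0\in\partial\varrho(Z)$.

Since $\partial F_0(0)=\{0\}$, Lemma~\ref{l:singular}(b) completes the proof of (a). If the Fatou property fails, Lemma~\ref{l:singular}(a) and \eqref{gap} show that the subgradient $(c/2)\ell$ lies outside $\cl\Dc_c(0)$.

It remains to treat a nonreflexive $\Xf$ and a functional without the Lebesgue property. Take $Z,N,\mu_0$ from Lemma~\ref{l:singular}(b), and put $\sigma=\sigma_N(\mu_0)$. The space $\ker\ell$ is nonreflexive. By James' theorem \cite{Jam}, there are bounded sequences $x_k\in\ker\ell$ and $f_n\in(\ker\ell)^*$ with $f_n(x_k)=1$ for $n\le k$ and $f_n(x_k)=0$ for $n>k$. Extend $f_n$ to $\Xf$ by $f_n(e)=0$, and define the bounded linear operator $T:\Xf\to\Lc_\infty$ by $Tx=f_1(x)-f_{N+1}(x)$. Then
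\[
Te=0,\qquad Tx_k=\1_{\{N\ge k\}}.
\]
For $F=F_0+T$, we have $g=T^*\mu_0+(\sigma/2)\ell\in\partial\varphi(0)$. Let $C$ bound the norms of $e$ and of all $x_k$. Suppose that $\|S^*\mu-g\|<\sigma/(4C)$ for some $y$, some $S=T+\theta\ell\in\partial F(y)$, and some $\mu\ge0$. Evaluating at $x_k$ and letting $k\to\infty$ gives $\sigma_N(\mu)>3\sigma/4$. Evaluating at $e$ gives $\sigma/4<\mu(\theta)<3\sigma/4$. This contradicts \eqref{gap}.
\end{proof}

The lower bound $\sigma/(4C)$ in the last example holds for all $y\in\Xf$ and all $\mu\ge0$. No enlargement of the neighborhoods can remove it.

\section{Operators with Directional Derivatives in Norm}

For $p<\infty$, difference quotients of a convex operator converge in $\Lc_p$ automatically. We now impose this property for $p=\infty$.

\begin{definition}
The operator $F$ is \emph{regular} at $x$ if, for each $h$, the quotients $[F(x+th)-F(x)]/t$ converge in the norm of $\Lc_\infty$ as $t\downarrow0$. The functional $\varrho$ is \emph{exact on $\Xf$} if \eqref{rule} holds whenever $F:\Xf\to\Lc_\infty$ is regular at $x$. Its \emph{critical dimension} is the supremum of the integers $n$ for which it is exact on $\Rb^n$.
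\end{definition}

The sum of a constant and a continuous sublinear operator is regular at $0$. All remaining counterexamples are of this form. When $F$ is regular at $x$, we write $\Phi=F'(x;\cdot)$. Then $\partial(\mu\circ F)(x)=\{g\in\Xf^*:g\le\mu\circ\Phi\}$ for each $\mu\ge0$. By \eqref{scalar} and Lemma~\ref{l:classical},
\begin{equation}\label{attain}
\varphi'(x;h)=\max_{\mu\in\partial\varrho(F(x))}\mu\big(\Phi(h)\big)=\max_{g\in\Dc(x)}\langle g,h\rangle .
\end{equation}

\begin{theorem}\label{t:dense}
Let $\varrho$ be a risk functional.

\textup{(a)} It is exact on $\Rb$.

\textup{(b)} If $\Xf$ is separable and $F$ is regular at $x$, then $\partial\varphi(x)=\cl\Dc(x)$.

\textup{(c)} If $\varrho$ lacks the Lebesgue property and $\Xf=\ell_1(\Gamma)$ with $\Gamma$ uncountable, then $\partial\varphi(0)\ne\cl\Dc(0)$ for some $F$ regular at $0$.
\end{theorem}
\begin{proof}
(a) The set $\Dc(x)$ is connected, as the image of a convex set under a continuous bilinear map. By \eqref{attain}, it contains both ends of the interval $\partial\varphi(x)$.

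(b) We follow Linke \cite{Lin} in treating subgradients as continuous selections. Let $g\le\mu\circ\Phi$ with $\mu\in\partial\varrho(F(x))$. Identify $\Lc_\infty$ with $C(K)$ for a compact space $K$, and $\mu$ with a Radon measure. For $\kappa\in K$, let
\[
M(\kappa)=\{s\in\Xf^*:\langle s,h\rangle\le[\Phi(h)](\kappa)\text{ for all }h\}.
\]
Since $\Xf$ is separable, Strassen's theorem \cite[Thm.~1]{Str} gives a weak$^*$ measurable selection $s(\cdot)$ of $M$ with $g=\int s\,d\mu$.

Take a sequence $h_j$ dense in the unit ball of $\Xf$. The map $s\mapsto(2^{-j}\langle s,h_j\rangle)_j$ embeds the dual ball of radius $L$, with its weak$^*$ topology, affinely and homeomorphically into $\ell_2$. The image of $M(\kappa)$ has the support function $a\mapsto[\Phi(\sum_j2^{-j}a_jh_j)](\kappa)$. For $\|a\|_2\le1$, the arguments of $\Phi$ stay in a compact set. These functions of $\kappa$ are therefore equicontinuous, and the embedded multifunction is Hausdorff continuous.

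By Lusin's theorem, $s(\cdot)$ is weak$^*$ continuous on a closed set $K_0$ with $\mu(K\setminus K_0)<\varepsilon$. By Michael's theorem \cite{Mic}, its restriction to $K_0$ extends to a weak$^*$ continuous selection $\tilde s$ of $M$ on $K$. The operator $Sh=\langle\tilde s(\cdot),h\rangle$ belongs to $\partial F(x)$, and $\|S^*\mu-g\|\le2L\varepsilon$.

(c) Take $Z,N,\mu_0$ from Lemma~\ref{l:singular}(b), put $\sigma=\sigma_N(\mu_0)$, and let
\[
F(x)=Z+q_N(x),\qquad q_n(x)=\sup\Big\{\sum_{\gamma\in I}x_\gamma:\ I\subset\Gamma,\ |I|\le n\Big\}.
\]
Since $0\le q_n(x)\uparrow\sum_\gamma(x_\gamma)_+$, the functional $g(x)=\sigma\sum_\gamma x_\gamma$ belongs to $\partial\varphi(0)$. If $S\in\partial F(0)$, the images of the unit vectors satisfy $Se_\gamma\ge0$ and $\sum_{\gamma\in I}Se_\gamma\le N$ for each finite $I$. Thus $\sum_\gamma\Eb[Se_\gamma/N]\le1$, and $Se_\gamma=0$ for some $\gamma$. It follows that $\|S^*\mu-g\|\ge\sigma$ for every $\mu$.
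\end{proof}

On a separable space, then, exactness is the question whether $\Dc(x)$ is closed. The proof of \cite[Thm.~1.2]{DR} infers closedness from the attainment of the maxima in \eqref{attain}. The example in the introduction shows that attainment alone is insufficient. For $p<\infty$ the conclusion is unaffected, because a compactness argument as in Lemma~\ref{l:classical} applies.

\section{Risk Measures with a Prescribed Critical Dimension}

In the introductory example, the obstruction is a probability that charges every scenario. We shall place such a probability in a compact set so that it can be isolated only by $d+2$ successive linear maximizations. The value $F(x)$ supplies one maximization, and each decision variable supplies one more.

Fix $d\ge1$, and put $k=d+2$ and $v=(2^{-n})_{n\ge1}\in\ell_1$.

\begin{lemma}\label{l:depth}
There are nonempty countable sets $G_{d+1}\subset G_d\subset\dots\subset G_0$ of finitely supported probability vectors with the following properties.

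\textup{(i)} The set $H=G_0\cup\{v\}$ is compact in $\ell_1$.

\textup{(ii)} For each $w\in\cl\conv H$ other than $v$, the vector $(w_1,\dots,w_k)$ is lexicographically larger than $(v_1,\dots,v_k)$.

\textup{(iii)} Let $0\le j\le d$ and $u\in\ell_\infty$. If $\langle w-v,u\rangle\le0$ for all $w\in G_j$, then $\langle w-v,u\rangle=0$ for all $w\in G_{j+1}$.
\end{lemma}
\begin{proof}
The elements of $G_j$ will agree with $v$ in the first $j$ coordinates. Let $G_{d+1}$ consist of the single vector $(v_1,\dots,v_{k-1},2v_k,0,\dots)$. Given $G_{j+1}$, list its elements as $w^1,w^2,\dots$, repeating each infinitely often. Choose $\tau_m\downarrow0$ so small that
\[
v+\tau_m(v-w^m)+\tau_m^2(e_{j+1}-e_{k+1})\ge0,
\]
where $e_n$ are the unit vectors. This is possible because $w^m$ has finite support and $v>0$. Moving a remote tail of this probability vector to a single coordinate, we get a finitely supported probability vector $\tilde w^m$ within distance $\tau_m^2$ of it and with the same first $k$ coordinates. Put $G_j=G_{j+1}\cup\{\tilde w^m:m\ge1\}$.

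Each of the finitely many added sequences converges to $v$, which proves (i). The vector $\tilde w^m$ agrees with $v$ in the first $j$ coordinates and exceeds it in the next one. Hence (ii) holds for $w\in G_0$. It extends to $\cl\conv H$, whose elements are countable convex combinations of points of the countable compact set $H$.

Finally, let $w\in G_{j+1}$. Along the indices with $w^m=w$, we have $(\tilde w^m-v)/\tau_m\to v-w$. Under the hypothesis of (iii), both $\langle v-w,u\rangle$ and $\langle w-v,u\rangle$ are therefore nonpositive.
\end{proof}

\begin{theorem}\label{t:hierarchy}
For every integer $d\ge1$, there is a coherent risk measure with the Fatou property that is exact on a Banach space $\Xf$ if and only if $\dim\Xf\le d$.
\end{theorem}
\begin{proof}
Choose $N$ so that all events $A_n=\{N=n\}$ have positive probability. Define $\Pi:\Lc_\infty\to\ell_\infty$ by $\Pi Z=(\Eb[Z\,|\,A_n])_n$, and put
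\[
\varrho=r\circ\Pi,\qquad r(z)=\tfrac12\max_{w\in H}\langle w,z\rangle+\tfrac12\sup_{n>k}z_n .
\]
As a supremum of expectations, $\varrho$ is coherent and has the Fatou property. Write $z=\Pi Z$ and $\bar z=\sup_{n>k}z_n$. The subgradients of $\varrho$ at $Z$ are the measures
\begin{equation}\label{subr}
\mu=\tfrac12\Pi^*(w+\nu),
\end{equation}
where $w$ maximizes $\langle\cdot,z\rangle$ over $\cl\conv H$, and $\nu$ is a finitely additive probability on $\{n>k\}$ with $\nu(z)=\bar z$. It suffices to prove exactness on $\Rb^d$ and its failure on $\Rb^{d+1}$.

\emph{Exactness on $\Rb^d$.} Let $F$ be regular at $x$, and let $Z=F(x)$. Denote by $K_n\subset\Rb^d$ the compact convex set with the support function $\Eb[\Phi(\cdot)\,|\,A_n]$. These sets are uniformly bounded. By Lemma~\ref{l:classical} and pasting, every choice of points $s_n\in K_n$ is realized by some $S\in\partial F(x)$, in the sense that
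\begin{equation}\label{realize}
\Pi Sh=(\langle s_n,h\rangle)_n\quad\text{for all }h .
\end{equation}
Let $H_1$ be the set of maximizers of $\langle\cdot,z\rangle$ over $H$, and consider the compact sets
\begin{align*}
C_1&=\Big\{\sum_nw_ns_n:\ w\in H_1,\ s_n\in K_n\Big\},\\
C_2&=\Big\{\lim_i y_i:\ y_i\in K_{n_i},\ n_i>k,\ z_{n_i}\to\bar z\Big\}.
\end{align*}
Their support functions at $h$ are the directional derivatives of the maximum and of the supremum in $r$, at $z$ in the direction $\Pi\Phi(h)$. Hence $\partial\varphi(x)=\frac12\conv C_1+\frac12\conv C_2$.

We claim that each extreme point $y$ of $\conv C_1$ equals $\sum_nw_ns_n$ with $s_n\in K_n$ and a \emph{finitely supported} $w\in H_1$. By successive use of supporting hyperplanes, there is a basis $h_1,\dots,h_d$ such that $y$ is the lexicographic maximizer of $(\langle\cdot,h_1\rangle,\dots,\langle\cdot,h_d\rangle)$ over $\conv C_1$. Let $s_n$ be the corresponding maximizer over $K_n$. Then $\sum_nw_ns_n$ is the maximizer over $\sum_nw_nK_n$. For $j=1,\dots,d$, put $u^j=(\langle s_n,h_j\rangle)_n$, and let $H_{j+1}$ be the set of maximizers of $\langle\cdot,u^j\rangle$ over $H_j$. We obtain $y=\sum_nw_ns_n$ for every $w$ in the nonempty set $H_{d+1}$. If $v\in H_{d+1}$, we apply Lemma~\ref{l:depth}(iii) successively to $z,u^1,\dots,u^d$ and find that $G_j\subseteq H_j$ for $j=1,\dots,d+1$. In either case $H_{d+1}$ contains a point other than $v$, and the claim follows.

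Let $g\in\partial\varphi(x)$. Express its component in $\conv C_1$ through extreme points, expand those by the claim, and express its other component through points of $C_2$. This gives a finite convex combination $g=\sum_i\lambda_ig_i$ with terms of two kinds.
\begin{itemize}
\item The point $g_i$ is taken from a single set $K_n$, either in the expansion of an extreme point or as an element of $C_2$ with $n>k$ and $z_n=\bar z$. We let $\nu_i$ be the unit mass at $n$.
\item The point $g_i\in C_2$ is a limit of points of $K_n$ along an infinite set $I_i\subseteq\{n>k\}$, along which $z_n\to\bar z$. We thin the sets $I_i$ until they are pairwise disjoint and avoid the indices of the first kind. We let $\nu_i$ be the limit along a free ultrafilter on $I_i$.
\end{itemize}
By construction, $\mu=\Pi^*\sum_i\lambda_i\nu_i$ has the form \eqref{subr}. For an index $n$ of the first kind, choose as $s_n\in K_n$ the $\lambda$-weighted average of the terms taken from $K_n$. For $n\in I_i$, choose the points converging to $g_i$. Choose the other $s_n\in K_n$ arbitrarily. The operator in \eqref{realize} then satisfies $S^*\mu=g$.

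\emph{Failure on $\Rb^{d+1}$.} Let
\[
F(x)=-\1_{A_1}-\sum_{j=1}^{d+1}x_j\1_{A_{j+1}}+\big(x_{d+1}-x_d/N\big)_+ .
\]
At $F(0)$, the conditions in \eqref{subr} reduce to $w_1=v_1$. Taking $w=v$ and a measure $\nu$ that vanishes on finite sets, we see from \eqref{hinge} that
\[
g=\tfrac12\big(-v_2,\dots,-v_{d+1},\,1-v_{d+2}\big)\in\partial\varphi(0).
\]
Suppose that $g=S^*\mu$, with $\mu$ as in \eqref{subr}. Then, for some $0\le\theta\le1$, we have $w_j=v_j$ for $j\le d$, and
\[
w_{d+1}+2\mu(\theta/N)=v_{d+1},\qquad 2\mu(\theta)=1+w_{d+2}-v_{d+2}.
\]
Lemma~\ref{l:depth}(ii) gives $w_{d+1}\ge v_{d+1}$. The first equation thus forces $w_{d+1}=v_{d+1}$ and $w_n(\Pi\theta)_n=0$ for all $n$. Consequently, $w_{d+2}\ge v_{d+2}$ and $2\mu(\theta)=\nu(\Pi\theta)\le1$. The second equation now forces $w_{d+2}=v_{d+2}$ and $\nu(\Pi\theta)=1$. By Lemma~\ref{l:depth}(ii), $w=v$. Since $v>0$, we get $\Pi\theta=0$, a contradiction.
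\end{proof}

\section{The Case of Law Invariance}

In this section, $\varrho$ is a convex risk measure whose value depends only on the distribution of its argument. Such a measure has the Fatou property \cite{JST,Svi} and preserves the increasing convex order \cite[Sec.~4.5]{FS}: if $\Eb[(V-s)_+]\le\Eb[(V'-s)_+]$ for all $s$, then $\varrho(V)\le\varrho(V')$.

Write $\overline Z=\essup Z$, $\underline Z=\esinf Z$, and $Z_A^t=Z\1_{A^c}+t\1_A$. The effect of a very unlikely loss $t$ is measured by the function
\[
\psi_Z(t)=\inf_{P(A)>0}\varrho\big(Z_A^t\big),\qquad t>\overline Z .
\]

\begin{lemma}\label{l:psi}
We have $\varrho(Z_A^t)\to\psi_Z(t)$ as $P(A)\downarrow0$. The function $\psi_Z$ is convex, nondecreasing, and $1$-Lipschitz, and $\psi_Z(t)\to\varrho(Z)$ as $t\downarrow\overline Z$.
\end{lemma}
\begin{proof}
For $s<t$,
\[
\Eb[(Z_A^t-s)_+]-\Eb[(Z-s)_+]=\Eb\big[\1_A\,(t-\max(Z,s))\big].
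\]
The ratio of the essential infimum of $t-\max(Z,s)$ to its essential supremum is at least $a=(t-\overline Z)/(t-\underline Z)$. Hence $P(B)\le aP(A)$ implies $\varrho(Z_B^t)\le\varrho(Z_A^t)$. This proves the convergence. The next three properties pass to the limit from the functions $t\mapsto\varrho(Z_A^t)$. Finally, the choice $A=\{Z>\overline Z-\delta\}$ gives $\varrho(Z)\le\psi_Z(t)\le\varrho(Z)+t-\overline Z+\delta$.
\end{proof}

\begin{definition}
The measure $\varrho$ is of \emph{threshold type} if there is $c\in\Rb\cup\{+\infty\}$ such that
\begin{equation}\label{threshold}
\psi_Z(t)=\max\{\varrho(Z),\,t-c\}\qquad\text{for all }Z\in\Lc_\infty\text{ and }t>\overline Z .
\end{equation}
\end{definition}

Under \eqref{threshold}, a very unlikely loss is either ignored or determines the risk by itself. We show first that intermediate slopes of $\psi_Z$ destroy exactness.

\begin{lemma}\label{l:fail}
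Suppose that $\psi_Z$ has a subgradient $s\in(0,1)$ at some $t>\overline Z$. Then $\varrho$ is not exact on $\Rb^3$. If, in addition, the right derivative of $\psi_Z$ at $t$ is less than $1$, then $\varrho$ is not exact on $\Rb^2$.
\end{lemma}
\begin{proof}
\emph{Step 1: an approximate subgradient with singular mass $s$.} Choose $N$ so that all events $B_n=\{N\ge n\}$ have positive probability. The convex functions $\psi_n(\tau)=\varrho(Z^\tau_{B_n})$ decrease to $\psi_Z$ on $(\overline Z,\infty)$. Put $\eta_n=\psi_n(t)-\psi_Z(t)$.

Let $\tau_n$ minimize $\psi_n(\tau)-s\tau+(\tau-t)^2$ over a fixed compact neighborhood of $t$ in $(\overline Z,\infty)$. Since $\psi_n(\tau)-s\tau\ge\psi_Z(t)-st$, we have $(\tau_n-t)^2\le\eta_n\to0$. For large $n$, the optimality condition gives $\mu_n\in\partial\varrho(Z_{B_n}^{\tau_n})$ with $\mu_n(B_n)=s-2(\tau_n-t)$. Let $\bar\mu$ be a weak$^*$ cluster point of this sequence. Then $\bar\mu(B_m)\ge s$ for all $m$.

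For $n\ge m$, we have $Z_{B_m}^{\tau_n}-Z_{B_n}^{\tau_n}\ge(\tau_n-\overline Z)\1_{B_m\setminus B_n}$. Insert this into the subgradient inequality for $\mu_n$ and pass to the limit. For every $V\in\Lc_\infty$, we obtain
\[
\varrho(V)\ge\psi_Z(t)+\bar\mu\big(V-Z^t_{B_m}\big)+(t-\overline Z)\big(\bar\mu(B_m)-s\big).
\]
The last term is nonnegative, so $\bar\mu\in\partial_{\eta_m}\varrho(Z^t_{B_m})$. The choice $V=Z^t_{B_m}$ shows that $\bar\mu(B_m)\to s$.

\emph{Step 2: an exact subgradient.} The Br{\o}ndsted--Rockafellar theorem gives $W_m$ and $\nu_m\in\partial\varrho(W_m)$ with $\|W_m-Z^t_{B_m}\|\to0$ and $\|\nu_m-\bar\mu\|\to0$. For large $m$, the objects $W=W_m$, $A=B_m$, and $\mu_0=\nu_m$ satisfy
\begin{equation}\label{three}
\esinf_AW>\essup_{A^c}W,\qquad\sigma_N(\mu_0)>0,\qquad\mu_0(A)<1 .
\end{equation}
Under the additional assumption, fix $b>0$ with $\psi_Z(t+b)-\psi_Z(t)<b$. Every $\mu\in\partial\varrho(W_m)$ satisfies
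\[
b\,\mu(B_m)\le\varrho(W_m+b\1_{B_m})-\varrho(W_m),
\]
and the right side converges to $\psi_Z(t+b)-\psi_Z(t)$. In that case we may also require $\mu(A)<1$ for \emph{all} $\mu\in\partial\varrho(W)$.

\emph{Step 3: rearrangement.} Let $\mu\in\partial\varrho(W)$ with $\mu(A)<1$. We show that $\mu(B)>0$ for each $B\subseteq A$ with $P(B)>0$. Suppose that $\mu(B)=0$. Split $A^c$ into finitely many events of probability at most $P(B)$. One of them, $C$, has $\mu(C)>0$. Shrink $B$ so that $P(B)=P(C)$. By nonatomicity, there is $V$ that equals $W$ outside $B\cup C$, is distributed on $C$ as $W$ is on $B$, and is distributed on $B$ as $W$ is on $C$. Then $\varrho(V)=\varrho(W)$, while \eqref{three} gives $\mu(V-W)>0$. This contradicts the subgradient inequality.

\emph{Step 4: the operator.} Let
\[
F(x)=W+(x_2-x_1/N)_++x_3\1_A .
\]
By \eqref{hinge}, $g=(0,\sigma_N(\mu_0),\mu_0(A))\in\partial\varphi(0)$. The elements of $\Dc(0)$ are the vectors $(-\mu(\theta/N),\mu(\theta),\mu(A))$ with $\mu\in\partial\varrho(W)$ and $0\le\theta\le1$. If one of them equals $g$, then $\mu(A)<1$ and $\mu(\theta/N)=0$. By Step 3, $\theta=0$ on $A$. Since $N<m$ outside $A$, we get $\mu(\theta)\le m\,\mu(\theta/N)=0$, contrary to \eqref{three}.

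The third variable served only to ensure $\mu(A)<1$. Under the additional assumption it can be omitted.
\end{proof}

The essential supremum escapes this construction, because its subgradients can be moved freely to small events.

\begin{lemma}\label{l:sup}
The essential supremum is exact on every separable Banach space.
\end{lemma}
\begin{proof}
Let $F$ be regular at $x$, $Z=F(x)$, and $g\in\partial\varphi(x)$. The subgradients of the essential supremum at $Z$ are the finitely additive probabilities $\mu\in\Lc_\infty^*$ with $\mu(Z)=\overline Z$. They are concentrated on each event $A_n=\{Z>\overline Z-1/n\}$. By \eqref{attain}, $\langle g,h\rangle\le\essup_{A_n}\Phi(h)$ for all $h$.

Consider the set of all $S^*\zeta$, where $S\in\partial F(x)$ and $\zeta$ is a probability density supported on $A_n$. By Lemma~\ref{l:classical}, it equals $\bigcup_\zeta\{g':g'\le\zeta\circ\Phi\}$. It is therefore convex, with the support function $\essup_{A_n}\Phi(\cdot)$, and $g$ lies in its weak$^*$ closure. Given a dense sequence $h_j$ in $\Xf$, we can choose such pairs $(S_n,\zeta_n)$ with
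\[
|\langle S_n^*\zeta_n-g,h_j\rangle|\le1/n,\qquad j\le n .
\]
Partition $A_n$ into finitely many events $C_{n,i}$ of positive probability, on each of which $S_nh_1,\dots,S_nh_n$ oscillate by at most $1/n$.

There are events $B_{n,i}\subseteq C_{n,i}$ of positive probability that are pairwise disjoint over all pairs $(n,i)$. Indeed, enumerate the cells, choose subsets whose positive probabilities decrease by a factor of at least three at each step, and remove from each subset all the later ones. Paste the operators $S_n$ into one $S\in\partial F(x)$ that agrees with $S_n$ on every $B_{n,i}$, and put
\[
\zeta_n'=\sum_i\frac{\Eb[\zeta_n\1_{C_{n,i}}]}{P(B_{n,i})}\,\1_{B_{n,i}} .
\]
Then $|\langle S^*\zeta_n'-g,h_j\rangle|\le2/n$ for $j\le n$, and $\Eb[\zeta_n'Z]\to\overline Z$. Any weak$^*$ cluster point $\mu$ of the sequence $\zeta_n'$ is a subgradient at $Z$ with $S^*\mu=g$.
\end{proof}

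\begin{theorem}\label{t:law}
A law-invariant convex risk measure $\varrho$ is exact on a separable Banach space $\Xf$ if and only if at least one of the following conditions holds:

\textup{(i)} $\dim\Xf=1$;

\textup{(ii)} $\dim\Xf=2$ and $\varrho$ is of threshold type;

\textup{(iii)} $\varrho$ has the Lebesgue property, or $\varrho(Z)=\essup Z+\varrho(0)$ for all $Z$.
\end{theorem}
\begin{proof}
By the Yosida--Hewitt theorem \cite{YH}, each subgradient of $\varrho$ can be written as $\mu=\lambda\zeta+(1-\lambda)\nu$. Here $0\le\lambda\le1$, $\zeta$ is a probability density, and $\nu$ is a finitely additive probability concentrated on events of arbitrarily small probability. Using these events in Lemma~\ref{l:psi}, we obtain, for $\lambda<1$,
\begin{equation}\label{dual}
\psi_V(t)\ge\lambda\Eb[\zeta V]+(1-\lambda)t-\varrho^*(\mu),\qquad V\in\Lc_\infty,\ t>\overline V .
\end{equation}
Also, letting $t\downarrow\overline V$ in \eqref{threshold} shows that a measure of threshold type satisfies
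\begin{equation}\label{minorant}
\varrho(V)\ge\overline V-c\qquad\text{for all }V .
\end{equation}

\emph{Necessity.} Suppose that $\varrho$ is exact on $\Xf$ and $\dim\Xf\ge2$. Then it is exact on $\Rb^2$. By Lemma~\ref{l:fail}, the right derivative of each $\psi_Z$ takes only the values $0$ and $1$. Hence
\[
\psi_Z(t)=\max\{\varrho(Z),t-c(Z)\},\qquad c(Z)=\lim_{t\to\infty}\big(t-\psi_Z(t)\big).
\]
The function $c(\cdot)$ is nonincreasing, and $c(Z+a)=c(Z)$ for $a\in\Rb$. Since $Z$ lies between two constants, $c(Z)=c(0)$. Thus $\varrho$ is of threshold type.

Now let $\dim\Xf\ge3$. If $c=+\infty$, letting $t\to\infty$ in \eqref{dual} excludes $\lambda<1$. All subgradients then belong to $\Lc_1$, and Lemma~\ref{l:singular}(b) gives the Lebesgue property. If $c$ is finite, then $t_0=\varrho(0)+c\ge0$ by \eqref{minorant}. Were $t_0$ positive, we would have $\frac12\in\partial\psi_0(t_0)$, contrary to Lemma~\ref{l:fail}. So $c=-\varrho(0)$, and \eqref{minorant} together with monotonicity yields $\varrho(Z)=\overline Z+\varrho(0)$.

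\emph{Sufficiency.} Cases (i) and (iii) are covered by Theorem~\ref{t:dense}(a), Theorem~\ref{t:general}(a), and Lemma~\ref{l:sup}. Assume (ii). As just shown, $c=+\infty$ implies the Lebesgue property, so let $c$ be finite.

Let $F$ be regular at $x$, $Z=F(x)$, and $g\in\partial(\mu\circ F)(x)$ with $\mu=\lambda\zeta+(1-\lambda)\nu\in\partial\varrho(Z)$. If $\lambda=1$, Lemma~\ref{l:classical} applies. Otherwise, \eqref{minorant} allows us to let $t\downarrow\varrho(V)+c$ in \eqref{dual}. Substituting $\varrho^*(\mu)=\mu(Z)-\varrho(Z)$, we find that, for every $V$,
\[
\lambda\big(\Eb[\zeta(V-Z)]-\varrho(V)+\varrho(Z)\big)\le(1-\lambda)\big(\nu(Z)-c-\varrho(Z)\big)\le0 .
\]
The choice $V=Z$ gives $\nu(Z)=\overline Z=\varrho(Z)+c$. Therefore $\nu$ is a subgradient of the essential supremum at $Z$, and by \eqref{minorant} all such subgradients belong to $\partial\varrho(Z)$. By Lemma~\ref{l:sup}, the set $K_2=\partial(\nu\circ F)(x)$ is contained in $\Dc(x)$. This settles the case $\lambda=0$.

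If $0<\lambda<1$, the same inequality gives $\zeta\in\partial\varrho(Z)$, so $K_1=\partial(\zeta\circ F)(x)$ is contained in $\Dc(x)$ as well. By the sum rule, $g=\lambda g_1+(1-\lambda)g_2$ with $g_i\in K_i$. We may assume that $g\notin K_1\cup K_2$.

Identify the plane $\Xf^*$ affinely with $\mathbb C$ so that $g=0$, $g_1>0$, and $g_2<0$. Let $h\in\Xf$ be such that the imaginary part is $\langle\cdot-g,h\rangle$. By convexity, $K_1$ misses $(-\infty,0]$ and $K_2$ misses $[0,\infty)$. There are thus continuous arguments $\arg_1:K_1\to(-\pi,\pi)$ and $\arg_2:K_2\to(0,2\pi)$. For $S\in\partial F(x)$, put
\[
\Delta(S)=\arg_2(S^*\nu)-\arg_1(S^*\zeta).
\]
Lemma~\ref{l:classical} provides $S_+,S_-\in\partial F(x)$ with $S_\pm(\pm h)=\Phi(\pm h)$. Both $S_+^*\zeta$ and $S_+^*\nu$ lie in the closed upper half-plane, so $\Delta(S_+)\le\pi$. Both $S_-^*\zeta$ and $S_-^*\nu$ lie in the closed lower half-plane, so $\Delta(S_-)\ge\pi$. Hence $\Delta(S)=\pi$ for some $S$ on the segment joining $S_+$ and $S_-$. The point $g$ lies between $S^*\zeta$ and $S^*\nu$, which means that $g=S^*\mu'$ for a convex combination $\mu'$ of $\zeta$ and $\nu$. Thus $g\in\Dc(x)$.
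\end{proof}

All three possible critical dimensions occur without the Lebesgue property:
\[
\begin{array}{l|l|c}
\varrho(Z)&\psi_Z(t)&\text{critical dimension}\\ \hline
(1-\gamma)\Eb[Z]+\gamma\essup Z,\ \ 0<\gamma<1&(1-\gamma)\Eb[Z]+\gamma t&1\\
\max\{\Eb[Z],\,\essup Z-1\}&\max\{\Eb[Z],\,t-1\}&2\\
\essup Z&t&\infty
\end{array}
\]
For a coherent measure, homogeneity forces $c\in\{0,+\infty\}$ in \eqref{threshold}. A law-invariant coherent risk measure therefore has critical dimension $1$ or $\infty$.

\section*{Conclusions}

For general convex operators, the chain rule of \cite{DR} extends to $p=\infty$ only under the Lebesgue property. Beyond that property, its approximate form requires both the Fatou property and reflexivity. For operators with directional derivatives in norm, every finite critical dimension occurs among coherent risk measures with the Fatou property, while law invariance leaves only $1$, $2$, and $\infty$.

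These failures carry over to optimality conditions. If $\varrho$ is a convex risk measure and $g\in\partial\varphi(x)\setminus\Dc(x)$, replace $F$ by $F-\langle g,\cdot\rangle\1_\Omega$. Then $x$ solves the unconstrained problem \eqref{problem}, yet no pair of subgradients satisfies $S^*\mu=0$. In our finite-dimensional examples, the cost in each scenario is the maximum of just two affine functions.

\end{document}
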